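\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\und}{\mathbin{\&}}
\newcommand{\nicht}{{\sim}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\supp}{\operatorname{supp}}
\newenvironment{proofsketch}{\noindent\emph{Proof sketch.}}{\hfill\qed\vspace{1ex}}

\begin{document}
\title{A Tight Cubic Bound on the Dimension of Cone Models for Orthologic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Closed convex cones, with polarity as negation, give a geometric semantics for orthologic and have been proposed as a target for embedding knowledge bases. We determine how many dimensions this semantics needs in the worst case. We construct rules of size $O(t)$ that are not derivable in minimal orthologic but hold for all closed convex cones in every dimension below $t^3/12$. Classical laws of convexity, such as $n$-distributivity, give only a linear bound. The exponent is optimal: every non-derivable rule of size $N$ has a cone countermodel of dimension $O(N^3)$. For rules built from conjunction, disjunction and the two truth constants alone, the worst-case dimension is $\Theta(N^2)$.
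\keywords{orthologic \and convex cone \and embedding dimension \and lower bound}
\end{abstract}

\section{Introduction}

Geometric approaches to knowledge representation interpret concepts as regions of a space $\R^n$. Closed convex cones are attractive regions because they come with a negation, the polar cone \cite{OLW}. The dimension $n$ is a basic cost of such a model. It also affects the logic: if $n$ is too small, the geometry forces inclusions between concepts that do not follow from the knowledge base.

Leemhuis, \"Oz\c{c}ep and Wolter \cite{LOW} proposed to work with arbitrarily positioned cones instead of axis-aligned ones, one motive being to save dimensions. Such cones satisfy Goldblatt's minimal orthologic $Omin$ \cite{Gol}, and the authors ask which further rules they obey. This paper studies the quantitative form of that question. Given a rule of size $N$ that is not derivable in $Omin$, how many dimensions may be needed to refute it with cones?

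The best lower bounds that we know of in the literature are linear. They come from the theorems of Carath\'eodory and Helly, through laws such as Huhn's $n$-distributivity \cite{Huhn,Ber}. One might therefore hope that a bounded number of dimensions per subformula always suffices. This is not the case.

Our main contribution is an explicit family of non-derivable rules whose cone countermodels need dimension $\Omega(N^3)$. The bound holds for arbitrary closed convex cones. The premises of such a rule form a knowledge base in which a certain satisfiable concept is interpreted by $\{0\}$ in every cone model of smaller dimension. We also show that the bound is sharp, by a construction in dimension $O(N^3)$, and that without negation the right order is $N^2$. It follows that the smallest rule valid for cones in $\R^n$ but not derivable in $Omin$ has size $\Theta(n^{1/3})$.

Sect.~\ref{sec:prel} fixes notation. Sect.~\ref{sec:main} presents the rules and the two bounds with proof sketches. Related work and open questions follow in Sects.~\ref{sec:rel} and~\ref{sec:concl}. Complete proofs are in the appendix.

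\section{Preliminaries}\label{sec:prel}

\subsection{Lattices}

An \emph{ortholattice} is a bounded lattice with an order-reversing involution $a\mapsto a^\bot$ such that $a\wedge a^\bot=0$. De Morgan's laws hold in it. We write $a\perp b$ for the symmetric relation $a\le b^\bot$. Note that $a\perp a$ only for $a=0$, and that $c\perp a\vee b$ iff $c\perp a$ and $c\perp b$.

\subsection{Cones}

All vector spaces are real and finite-dimensional. A \emph{cone} is a non-empty set closed under addition and under multiplication by non-negative scalars. Its \emph{polar} is $a^\circ=\{v\mid\langle v,w\rangle\le0\text{ for all }w\in a\}$. The closed cones in $\R^n$ form an ortholattice $\Cn$ with meet $a\sqcap b=a\cap b$, join $a\sqcup b=\overline{a+b}$ and orthocomplement $a^\circ$.

The span of a cone $a$ is $\spn a=a-a$, and its \emph{lineality space} is $\lin a=a\cap-a$. The cone is \emph{pointed} if $\lin a=\{0\}$. If $a$ is closed, then $a/\lin a$ is closed and pointed. We use the following standard facts \cite[Cor.~9.1.3, Thm.~18.5, Cor.~16.4.2]{Roc}.
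\begin{description}
\item[(F1)] Let $a_1,\dots,a_k$ be closed cones such that $v_1+\dots+v_k=0$ with $v_i\in a_i$ forces all $v_i=0$. Then $a_1+\dots+a_k$ is closed. This applies in particular to closed subcones of a pointed cone.
\item[(F2)] A closed pointed cone is generated by its extreme rays. If it is the sum of two subcones, each extreme ray lies in one of them.
\item[(F3)] If a subspace $W$ meets the relative interior of a closed cone $a$, then $(a\cap W)^\circ=a^\circ+W^\circ$.
\end{description}

\subsection{Orthologics}

Formulae are built from proposition symbols and the constants $0,1$ with $\und$, $\vee$ and $\nicht$. They are evaluated in an ortholattice in the usual way, and a sequent $A\vdash B$ is true if the value of $A$ is below that of $B$. A \emph{rule} consists of finitely many sequents as premises and one as conclusion. It \emph{holds} in an ortholattice if every assignment that makes the premises true makes the conclusion true. It is \emph{derivable} if its conclusion follows from its premises in $Omin$. By the Lindenbaum--Tarski construction, the derivable rules are those that hold in all ortholattices, and we use only this description.

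The \emph{size} of a rule is the number of its premises plus the number of its distinct subformulae. Subformulae can be named by fresh symbols, so counting occurrences of symbols instead would change our bounds only by constant factors. A rule is \emph{negation-free} if it does not contain $\nicht$.

A \emph{cone countermodel of dimension $n$} is an assignment in $\Cn$ that makes the premises true and the conclusion false. Let $d(N)$ be the least bound such that every non-derivable rule of size at most $N$ has a cone countermodel of dimension at most $d(N)$. Define $d^+(N)$ in the same way for negation-free rules.

\section{The Dimension of Cone Countermodels}\label{sec:main}

\subsection{Two Known Rules}

The law of $n$-distributivity is the sequent
\[
\textstyle A\und\bigvee_{i=0}^nB_i\ \vdash\ \bigvee_{j=0}^n\bigl(A\und\bigvee_{i\ne j}B_i\bigr).
\]
It holds in $\Cn$ by Carath\'eodory's theorem and fails for rays in $\R^{n+1}$. With shared subformulae it has size $O(n)$. This gives $d(N)=\Omega(N)$.

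The partial orthomodularity rule (pOM) of \cite{LOW} infers $A\und(\nicht A\vee B)\vdash B$ from $B\vdash A$, $\nicht A\vee B\vdash C$ and $B\vee\nicht C\dashv\vdash(A\und C)\vee\nicht C$. It is not derivable, and \cite[Thm.~1]{LOW} asserts that it holds in every $\Cn$. That would make $d(N)$ infinite for large $N$, but the assertion fails in $\R^3$. Take
\[
a=\{v\mid v_1\le0\},\quad c=\{v\mid v_2\le0\},\quad b=\{v\in a\cap c\mid v_1+v_2+v_3\le0\}.
\]
Then $a^\circ\sqcup b=c$ and $b\sqcup c^\circ=a=(a\sqcap c)\sqcup c^\circ$, whereas $(0,0,1)\in(a\sqcap c)\setminus b$. We claim no priority for this correction. The later account \cite{McD}, which builds on \cite{LWO}, mentions partial orthomodularity for cones only in $\R$ and $\R^2$.

\subsection{A Rule That Holds up to Cubic Dimension}

Fix $t,s\ge1$. We use a symbol $E$ and, in each \emph{layer} $\alpha\in\{1,2,3\}$, symbols
\[
X_i^\alpha\ \ (1\le i\le t),\qquad Y_j^\alpha\ \ (0\le j\le t),\qquad Z_r^\alpha\ \ (1\le r\le s).
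\]
An omitted index stands for the disjunction over that index. For example, $X_i=X_i^1\vee X_i^2\vee X_i^3$, $Y^\alpha=\bigvee_jY_j^\alpha$ and $Y=\bigvee_\alpha Y^\alpha$. We write $X_{<i}$ for $\bigvee_{i'<i}X_{i'}$ and so on, the empty disjunction being $0$. Finally, put
\[
B^\alpha=Y^\alpha\vee Z^\alpha,\qquad M_j=Y_{<j}\vee Y_{>j}\quad(1\le j\le t).
\]
The rule $(\mathrm R_{t,s})$ is shown in Fig.~\ref{fig:rule}. Negation occurs only in (P6). We omit that premise when $s=1$, so $(\mathrm R_{t,1})$ is negation-free.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}l}
(P1)& $X_i^\alpha\vdash Y^\alpha$,\qquad $X_i\vdash X_i^\alpha\vee X_i^\beta$,\qquad $X_i^\alpha\und X_i^\beta\vdash0$\\
(P2)& $Y\und E\vdash0$,\qquad $1\vdash X_i^1\vee E$\\
(P3)& $(M_j\vee B^\alpha)\und(M_j\vee B^\beta)\vdash M_j$,\qquad $X\und M_j\vdash0$\\
(P4)& $(B^\alpha\vee X_i)\und(B^\alpha\vee X_{<i})\vdash B^\alpha$\\
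(P5)& $Y^\alpha\vdash Y_0^\alpha\vee Z_r^\alpha$,\qquad $B^\alpha\und(Y\vee Z_r)\vdash Y_0^\alpha\vee Z_r^\alpha$\\
(P6)& $Z_r\vdash\nicht(Y\vee Z_{<r})$\\ \hline
(C)& $Y\vdash0$
\end{tabular}
\caption{The rule $(\mathrm R_{t,s})$. Here $1\le i,j\le t$, $1\le r\le s$, and $\alpha\neq\beta$ are layers.}
\label{fig:rule}
\end{figure}

The idea is that three requirements of linear size multiply. By (P1) and (P2), the cone of each $X_i$ contains a line. By (P3), each of $Y_1,\dots,Y_t$ is needed to generate that line, which costs about $t$ dimensions. By (P5), these dimensions can be found in the span of any $Z_r$. By (P4) they cannot be shared between different $i$, and by (P6) they cannot be shared between different $r$.

\begin{proposition}\label{prop:nonder}
The rule $(\mathrm R_{t,s})$ has size $O(t+s)$ and is not derivable in Omin.
\end{proposition}

\begin{theorem}\label{thm:lower}
The rule $(\mathrm R_{t,s})$ holds in $\Cn$ whenever $n<t^2s/12$.
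\end{theorem}
\begin{proofsketch}
In a countermodel we define subspaces $W_{i,r}^\alpha$ whose sum is direct for each fixed $\alpha$. A variant of Steinitz's theorem shows that the line belonging to $X_i$ can be generated using at most $4\sum_\alpha\dim W_{i,r}^\alpha$ of the indices $j$. A semidistributivity argument shows that no index can be left out. Summing over $i$ and $r$ gives $t^2s\le12n$.
\end{proofsketch}

\subsection{A Matching Construction}

No other family of rules does better, apart from a constant factor.

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that every non-derivable rule of size $N$ has a cone countermodel in each dimension $n\ge CN^3$. If the rule is negation-free, it has a countermodel of polyhedral cones in some dimension $n\le CN^2$.
\end{theorem}
\begin{proofsketch}
We first represent negation and order by products of half-lines, using an indefinite bilinear form in dimension $O(N^2)$. One linear relation per connective then makes the joins and meets correct. It remains to remove the $O(N^2)$ negative directions of the form. We cancel them against spare directions of $O(N)$ Lorentz cones, each of dimension $O(N^2)$. This last step is not needed for negation-free rules.
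\end{proofsketch}

\begin{corollary}
We have $d(N)=\Theta(N^3)$ and $d^+(N)=\Theta(N^2)$. The least size of a non-derivable rule that holds in $\Cn$ is $\Theta(n^{1/3})$.
\end{corollary}
\begin{proof}
The lower bounds on $d$ and $d^+$ come from $(\mathrm R_{t,t})$ and $(\mathrm R_{t,1})$, and the upper bounds from Theorem~\ref{thm:upper}. For the last claim, $(\mathrm R_{t,t})$ holds in $\Cn$ as soon as $t^3>12n$, while no non-derivable rule of size $N$ with $CN^3\le n$ does.\qed
\end{proof}

\section{Related Work}\label{sec:rel}

Dimension-dependent identities of lattices of convex sets were studied by Huhn \cite{Huhn} and Bergman \cite{Ber}. Their identities for $\R^n$ have at least $n$ variables. Wehrung and Semenova \cite{WS} embed every lattice into the convex subsets of some vector space, which can be taken finite-dimensional for finite lower bounded lattices. They do not consider an orthocomplement.

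For ontology embeddings, Guti\'errez-Basulto and Schockaert \cite{GS} prove a lower bound on the dimension of convex models that is linear in the number of individuals. Faithful convex models for description logics are studied in \cite{LOG,BGK}. These works treat relations, which we do not.

Our proofs adapt several classical ideas. Lemmas~\ref{lem:opp} and~\ref{lem:sd} use the extreme-point argument behind the join-semidistributivity of compact convex sets (see \cite{Ber}). Lemma~\ref{lem:few} is a relative form of Steinitz's bound for positively spanning sets \cite{Ste}, with closures handled step by step as in facial reduction \cite{BW}. The three layers in the proof of Proposition~\ref{prop:nonder} follow Schmidt's construction of balanced triples (see \cite{GW}). The reduction by an isotropic subspace in the proof of Theorem~\ref{thm:upper} is a standard device for quadratic forms.

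\section{Conclusion}\label{sec:concl}

Positioning cones freely cannot bring the dimension below the cube of the size of the knowledge base in the worst case, and cubic dimension always suffices to avoid a given unwanted consequence. Requiring negation to be Euclidean polarity accounts for one of the three factors.

Two questions remain open. Our general construction uses Lorentz cones, and we do not know whether polyhedral cones suffice when negation is present. Also, our lower bound is in terms of the size of a presentation. We do not know the worst-case dimension needed to embed an ortholattice with a given number of elements.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:nonder}}

The disjunctions $X_{<i}$, $Y_{<j}$, $Y_{>j}$ and $Z_{<r}$ can each be built from a neighbouring one with one more disjunct. So the size is $O(t+s)$.

We first satisfy (P1) and (P3)--(P5) in a lattice. Call a set of $X$-, $Y$- and $Z$-symbols \emph{saturated} if it has the following properties.
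\begin{itemize}
\item If it contains two of three symbols that differ only in the layer, it contains the third.
\item If it contains $Y_0^\alpha$ and some $Z_r^\alpha$, it contains $Y_1^\alpha,\dots,Y_t^\alpha$.
\item If it contains $Y_0^\alpha,\dots,Y_t^\alpha$, it contains $X_1^\alpha,\dots,X_t^\alpha$.
\end{itemize}
The saturated sets form a lattice $K$ whose meet is intersection. Singletons are saturated, and we assign to each symbol its singleton.

The value of each of $X_i$, $X_{<i}$, $X$, $M_j$ and $Z_r$ is the set of symbols occurring in it. The value of $Y^\alpha$ consists of the $X$- and $Y$-symbols of layer $\alpha$. That of $Y_0^\alpha\vee Z_r^\alpha$ has $Z_r^\alpha$ in addition, and that of $B^\alpha$ is the whole layer. The joins $Y^1\vee Y^2\vee Y^3$, $Y\vee Z_r$, $M_j\vee B^\alpha$, $B^\alpha\vee X_i$ and $B^\alpha\vee X_{<i}$ are plain unions. Premises (P1) and (P3)--(P5) can be read off from these values, and (C) is false.

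Next we add negation. For $a\in K$ let $\supp a\subseteq\{0,\dots,s\}$ contain $0$ if $a$ has an $X$- or $Y$-symbol, and contain $r\ge1$ if $a$ has some $Z_r^\alpha$. Saturation does not change supports, so $\supp(a\vee b)=\supp a\cup\supp b$. Let $L$ consist of $K$ and a disjoint copy $\{a^\bot\mid a\in K\}$ with the reverse order. Put $a\le b^\bot$ iff $a$ and $b$ have disjoint supports, and never $a^\bot\le b$.

Exchanging $a$ and $a^\bot$ reverses this partial order. All binary meets exist: $a\wedge b=a\cap b$, $a^\bot\wedge b^\bot=(a\vee b)^\bot$, and $a\wedge b^\bot$ is the join in $K$ of all $c\subseteq a$ whose support avoids $\supp b$. In particular $a\wedge a^\bot=\emptyset$. So $L$ is an ortholattice, and $K$ is a sublattice with the same zero.

Premise (P6) holds by comparing supports. Assign to $E$ the value of $\nicht Y$. Then (P2) holds, because $Y\und\nicht X_i^1$ has value $\emptyset$. Thus the rule fails in $L$.\qed

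\subsection{Proof of Theorem~\ref{thm:lower}}

We need three lemmas on cones. The first produces a line.

\begin{lemma}\label{lem:opp}
Let $p^1,p^2,p^3$ be closed cones with $p^\alpha\cap p^\beta=\{0\}$ and $p^\alpha\sqcup p^\beta=\ell$ for all $\alpha\ne\beta$. If $p^1$ is not a subspace, then $p^\alpha\cap-p^\beta\ne\{0\}$ for some $\alpha\ne\beta$.
\end{lemma}
\begin{proof}
Suppose not. By (F1), $\ell=p^\alpha+p^\beta$ for all $\alpha\ne\beta$. Put $\Lambda=\lin\ell$. Let $v\in p^\alpha$ and $w\in p^\beta$ with $v+w\in\Lambda$, and write $-(v+w)=v'+w'$ with $v'\in p^\alpha$, $w'\in p^\beta$. Then $v+v'=-(w+w')$, so both sides vanish. Hence $\Lambda=\lin p^\alpha+\lin p^\beta$ and $p^1\cap\Lambda=\lin p^1\neq p^1$.

So $\ell/\Lambda$ has an extreme ray. By (F2) it lies in the images of at least two of the three cones. This gives $\alpha\ne\beta$, $v\in p^\alpha\setminus\Lambda$ and $w\in p^\beta$ with $v-w=\lambda+\lambda'$, where $\lambda\in\lin p^\alpha$ and $\lambda'\in\lin p^\beta$. Then $v-\lambda=w+\lambda'\in p^\alpha\cap p^\beta=\{0\}$, contradicting $v\notin\Lambda$.\qed
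\end{proof}

The second lemma will show that every index $j$ is needed.

\begin{lemma}\label{lem:sd}
Let $d^1,d^2,d^3$ be closed cones with $d^\alpha\cap d^\beta=m$ for all $\alpha\ne\beta$, and put $f^\alpha=d^\alpha\cap(\spn m+\lin d^\alpha)$. If $v\in f^1$, $-v\in f^2$ and $v\in f^2\sqcup f^3$, then $v\in m$.
\end{lemma}
\begin{proof}
Put $S=\spn m$. For $\alpha\neq\beta$ we have
\begin{equation}\label{eq:indep}
(S+\lin d^\alpha)\cap(S+\lin d^\beta)=S.
\end{equation}
Indeed, let $\lambda\in\lin d^\alpha$ and $\lambda'\in\lin d^\beta$ differ by an element of $S=m-m$. Then $\lambda+\mu=\lambda'+\mu'$ for some $\mu,\mu'\in m$. This vector lies in $d^\alpha\cap d^\beta=m$, so $\lambda\in S$.

By \eqref{eq:indep}, $v\in S$. Put $a^\alpha=d^\alpha\cap S$, and let $U^\alpha$ be a complement of $S\cap\lin d^\alpha$ in $\lin d^\alpha$. Then $f^\alpha=a^\alpha+U^\alpha$. By \eqref{eq:indep} the sum $S+U^2+U^3$ is direct. Projecting it onto $S$ gives $v\in a^2\sqcup a^3$. Also $v\in a^1$.

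Now take polars within $S$. Since $m$ spans $S$, the cone $m^\circ$ is pointed. By (F1), $m^\circ=(a^1)^\circ+(a^2)^\circ=(a^1)^\circ+(a^3)^\circ$. By (F2), each extreme ray of $m^\circ$ lies in $(a^1)^\circ$ or in $(a^2)^\circ\cap(a^3)^\circ$. In either case its scalar product with $v$ is non-positive. Hence $v\in m^{\circ\circ}=m$.\qed
\end{proof}

The third lemma turns the number of needed indices into a dimension.

\begin{lemma}\label{lem:few}
Let $c_0,\dots,c_t$ be cones, not necessarily closed, and let $W$ be a subspace containing $c_1,\dots,c_t$. For $J\subseteq\{1,\dots,t\}$ let $c_J$ be the closure of $c_0+\sum_{j\in J}c_j$, and put $\Lambda_J=\lin c_J$ and $\Lambda=\Lambda_{\{1,\dots,t\}}$. Then $\Lambda_J=\Lambda$ for some $J$ with $|J|\le2\dim(\Lambda\cap W)$.
\end{lemma}
\begin{proof}
Choose $J$ maximal with $|J|\le2\dim(\Lambda_J\cap W)$, and suppose $\Lambda_J\ne\Lambda$. Let $\pi$ be the quotient map by $\Lambda_J$. Consider the closed pointed cone $\pi c_J$ and the closed cones $\overline{\pi c_j}$ for $j\in\{1,\dots,t\}\setminus J$. Some non-empty finite family of non-zero vectors from these cones has sum zero. Otherwise the sum of the cones would be pointed and, by (F1), closed, which would give $\Lambda_J=\Lambda$.

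Take such a family of least size $p\ge2$. It spans a space $U$ of dimension $p-1$, since a second independent linear relation could be used to remove a member after rescaling. At most one member lies in $\pi c_J$, since two could be replaced by their non-zero sum. So the other members span $U$, and $U\subseteq\pi W$.

Adding the indices of these other members to $J$ gives a set $J'\supsetneq J$ with $U\subseteq\pi\Lambda_{J'}$. Therefore $\dim(\Lambda_{J'}\cap W)\ge\dim(\Lambda_J\cap W)+p-1$, while $|J'|\le|J|+p\le|J|+2(p-1)$. This contradicts the maximality of $J$.\qed
\end{proof}

Now fix a cone countermodel of $(\mathrm R_{t,s})$ in $\R^n$. Lower-case letters denote the values of the corresponding formulae, so $y\ne\{0\}$. Put $g_r^\alpha=y_0^\alpha\sqcup z_r^\alpha$. By (P1) and (P5),
\[
x_i^\alpha\subseteq y^\alpha\subseteq g_r^\alpha\subseteq b^\alpha .
\]
Let $W_r^\alpha$ be a complement of $\spn z_r^\alpha\cap\lin g_r^\alpha$ in $\spn z_r^\alpha$, and put
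\[
W_{i,r}^\alpha=W_r^\alpha\cap\lin(g_r^\alpha\sqcup x_i).
\]
Note that $W_{i,r}^\alpha\subseteq\spn z_r\cap\lin(y\sqcup z_r)$.

\medskip\noindent\textbf{Step 1: for each $\alpha$, the sum of the $ts$ spaces $W_{i,r}^\alpha$ is direct.}
For $r\ne r'$, (P6) gives $z_{r'}\subseteq(y\sqcup z_r)^\circ$. So $\spn z_{r'}$ is orthogonal to $\lin(y\sqcup z_r)$, and spaces with different $r$ are orthogonal.

For fixed $r$, let $w\in W_{i,r}^\alpha\cap\sum_{i'<i}W_{i',r}^\alpha$. Then $\pm w$ lie in both $b^\alpha\sqcup x_i$ and $b^\alpha\sqcup x_{<i}$, hence in $b^\alpha$ by (P4). They also lie in $y\sqcup z_r$, hence in $g_r^\alpha$ by (P5). Thus $w\in W_r^\alpha\cap\lin g_r^\alpha=\{0\}$.

\medskip
It now suffices to prove, for all $i$ and $r$, that
\begin{equation}\label{eq:local}
t\le4\bigl(\dim W_{i,r}^1+\dim W_{i,r}^2+\dim W_{i,r}^3\bigr).
\end{equation}
Summing \eqref{eq:local} over $i$ and $r$ then gives $t^2s\le12n$. Fix $i$ and $r$.

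\medskip\noindent\textbf{Step 2: a line in $x_i$.}
Suppose that $x_i^1$ is a subspace. By (P2), $x_i^1+e$ is a dense convex set and hence all of $\R^n$. Write $w\in y$ as $w'+w''$ with $w'\in x_i^1$ and $w''\in e$. Since $-w'\in x_i^1\subseteq y$, we get $w''\in y\cap e=\{0\}$. So $y=x_i^1$. By (P1) this forces $x_i^2=x_i^3=\{0\}$ and then $y=x_i^1=\{0\}$, a contradiction.

So Lemma~\ref{lem:opp} applies to $x_i^1,x_i^2,x_i^3$. Premise (P2) is not used again, and the other premises are symmetric in the layers. We may therefore assume that there is $v\ne0$ with
\[
v\in x_i^1,\qquad -v\in x_i^2 .
\]

\noindent\textbf{Step 3: moving the cones $y_j^\alpha$ into $W_r^\alpha$.}
Define $c_0^\alpha=\overline{y_0^\alpha+\lin g_r^\alpha}$ and
\[
c_j^\alpha=W_r^\alpha\cap g_r^\alpha\cap(\spn y_0^\alpha+\spn y_j^\alpha+\lin g_r^\alpha)\qquad(1\le j\le t).
\]
Applying (F1) in $g_r^\alpha/\lin g_r^\alpha$ gives $g_r^\alpha=c_0^\alpha+\overline{z_r^\alpha+\lin g_r^\alpha}$. The second summand lies in $W_r^\alpha+\lin g_r^\alpha$, so $g_r^\alpha=c_0^\alpha+(W_r^\alpha\cap g_r^\alpha)$. If a vector of $y_j^\alpha$ is decomposed in this way, its second component lies in $c_j^\alpha$. Hence $y_j^\alpha\subseteq c_0^\alpha+c_j^\alpha$. In the notation of Lemma~\ref{lem:few},
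\begin{equation}\label{eq:sandwich}
x_i^\alpha\subseteq y^\alpha\subseteq c^\alpha_{\{1,\dots,t\}}\subseteq g_r^\alpha .
\end{equation}

\noindent\textbf{Step 4: few indices suffice.}
We find $J\subseteq\{1,\dots,t\}$, of size at most the right-hand side of \eqref{eq:local}, such that
\begin{equation}\label{eq:three}
v\in c_J^1,\qquad-v\in c_J^2,\qquad v\in c_J^2\sqcup c_J^3 .
\end{equation}

First apply Lemma~\ref{lem:few} to $c_0^1-\R_{\ge0}v,\ c_1^1,\dots,c_t^1$ and $W_r^1$. By \eqref{eq:sandwich}, the closed sum of these cones contains $\pm v$ and lies in $g_r^1\sqcup x_i$. We obtain $J_1$ with $|J_1|\le2\dim W_{i,r}^1$ and $v=\lim(w_k-\mu_kv)$ for some $w_k\in c_{J_1}^1$ and $\mu_k\ge0$. Then $w_k/(1+\mu_k)\to v$, so $v\in c_{J_1}^1$. In the same way, $-v\in c_{J_2}^2$ for some $J_2$ with $|J_2|\le2\dim W_{i,r}^2$.

For the third condition, apply the lemma in $\R^n\times\R^n$ to the cones
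\[
(c_0^2\times c_0^3)+\{(\lambda,-\lambda)\mid\lambda\in\lin x_i\},\qquad c_j^2\times c_j^3\quad(1\le j\le t)
\]
and the subspace $W_r^2\times W_r^3$. Their closed sum $c$ satisfies
\[
x_i^2\times x_i^3\subseteq c\subseteq(g_r^2\sqcup x_i)\times(g_r^3\sqcup x_i).
\]
In particular $(-v,0)\in c$. We claim that also $(v,0)\in c$. By (P1), $v=\lim(p_k+q_k)$ with $p_k\in x_i^2$ and $q_k\in x_i^3$. As $v\in\lin x_i$, the images of $p_k+q_k$ in $x_i/\lin x_i$ tend to zero. On a closed pointed cone some linear functional dominates the norm, so the images of $q_k$ tend to zero as well. Choose $\lambda_k\in\lin x_i$ with $q_k-\lambda_k\to0$. Then $(p_k+\lambda_k,q_k-\lambda_k)\in c$ tends to $(v,0)$.

Thus $(v,0)\in\lin c$. The lemma gives $J_3$ with $|J_3|\le2\dim W_{i,r}^2+2\dim W_{i,r}^3$ such that $(v,0)$ lies in the closed sum of the cones with index in $\{0\}\cup J_3$. Applying the map $(p,q)\mapsto p+q$ yields $v\in c_{J_3}^2\sqcup c_{J_3}^3$. Take $J=J_1\cup J_2\cup J_3$.

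\medskip\noindent\textbf{Step 5: every index is needed.}
Suppose that some $j\in\{1,\dots,t\}$ is not in $J$. By (P3), Lemma~\ref{lem:sd} applies to $m=m_j$ and $d^\alpha=m_j\sqcup b^\alpha$. We have $g_r^\alpha\subseteq d^\alpha$, and $m_j$ contains $y_{j'}^\alpha$ for all $j'\in\{0\}\cup J$. So the definitions in Step~3 give $c_J^\alpha\subseteq f^\alpha$. By \eqref{eq:three} and the lemma, $v\in m_j$. But $v\in x$, and $x\cap m_j=\{0\}$ by (P3). This contradiction shows that $|J|=t$, which proves \eqref{eq:local}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix an assignment in an ortholattice that refutes the rule, and let $a_0\not\le b_0$ be the values of the two sides of the conclusion. Let $Q$ consist of $0$, $1$, the values of all subformulae and their orthocomplements.

We form a list $\Sigma$ of pairs of elements of $Q$. A disjunction whose arguments have values $a,b$ contributes $(a,b)$, and a conjunction contributes $(a^\bot,b^\bot)$. Delete the pairs containing $0$, and append two \emph{special} pairs $(a_0,1)$ and $(b_0^\bot,1)$. Both $Q$ and $\Sigma$ have size $O(N)$.

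Let $J$ be the set of the $2|\Sigma|$ positions in these pairs, in some linear order. For $j\in J$ let $p_j\neq0$ be the entry at $j$, and let $\bar j$ be the other position of the same pair $\sigma$. Write $\ell_j=\ell_\sigma=p_j\vee p_{\bar j}$; this element lies in $Q$.

We shall construct a monotone map $h$ from $Q$ to closed cones with $h(0)=\{0\}$ and
\begin{equation}\label{eq:goal}
h(a^\bot)=h(a)^\circ,\qquad h(\ell_j)=h(p_j)+h(p_{\bar j}),\qquad h(a_0)\not\subseteq h(b_0).
\end{equation}
This suffices. Compose the given assignment with $h$. By induction and de Morgan's laws, a subformula with value $a$ then receives the value $h(a)$. So the premises stay true and the conclusion stays false.

\medskip\noindent\textbf{Step 1: a Gram matrix.}
Let $\nu_{jk}=0$ if $p_j\perp p_k$, and $\nu_{jk}=1$ otherwise. Let $j_0,k_0$ be the first positions of the special pairs. Put $\theta_j=1$ at $j_0,k_0$, $\theta_j=-1$ at $\bar j_0,\bar k_0$, and $\theta_j=0$ elsewhere. With Kronecker's $\delta$, define the symmetric matrix
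\[
G_{jk}=(\nu_{jk}\nu_{\bar j\bar k}-\nu_{j\bar k}\nu_{\bar jk})+|J|(\delta_{jk}-\delta_{j\bar k})+\theta_j\theta_k .
\]
We have $G_{\bar jk}=-G_{jk}$, so $G$ annihilates the vectors $\xi\in\R^J$ with $\xi_{\bar j}=\xi_j$. On the vectors with $\xi_{\bar j}=-\xi_j$ it is positive definite. Indeed, the first term has operator norm at most $|J|$, the second acts there as $2|J|$, and the third is positive semidefinite.

Call $j,k$ \emph{linked} if $p_j\not\perp\ell_k$ and $p_k\not\perp\ell_j$. Every $j$ is linked to $j$ and $\bar j$, and no two entries of special pairs are orthogonal. Inspecting the three terms therefore gives:
\begin{itemize}
\item $G_{jk}=0$ if $j,k$ are not linked;
\item $G_{jk}\le-1$ if $j,k$ are linked and $p_j\perp p_k$;
\item $G_{j_0k_0}=1$.
\end{itemize}

\noindent\textbf{Step 2: an indefinite space.}
We introduce a set of \emph{blocks} with an involution $i\mapsto i^*$. Each block $i$ has a \emph{type} $(u_i,w_i)\in Q^2$ with $u_i\not\perp w_i$, and its \emph{partner} $i^*$ has type $(w_i,u_i)$. The blocks are the following, all distinct.
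\begin{itemize}
\item For linked $j\le k$, a block $i(j,k)$ and a separate partner. The type of $i(j,k)$ is $(p_j,p_k)$ if $p_j\not\perp p_k$, and $(\ell_j,\ell_k)$ otherwise.
\item For $c\in Q$ and $\sigma\in\Sigma$ with $c\not\perp\ell_\sigma$, a block $i(c,\sigma)$ of type $(c,\ell_\sigma)$ and a separate partner.
\item For $c\in Q\setminus\{0\}$, a block $i(c)$ of type $(c,c)$, which is its own partner.
\end{itemize}
Let $V_0$ have one basis vector $e_i$ per block, so $\dim V_0=O(N^2)$. Define a non-degenerate symmetric form by $[e_i,e_{i^*}]=-1$, all other products of basis vectors being zero. From now on, polars refer to this form and to its extensions and quotients. The bipolar theorem and (F3) hold for every non-degenerate symmetric form.

\medskip\noindent\textbf{Step 3: vectors with Gram matrix $G$.}
Put
\[
I_j=\{i\mid u_i\le\ell_j,\ w_i\not\perp p_j\}.
\]
Then $i(j,k)\in I_j$ and $i(j,k)^*\in I_k$. Also $i(c,\sigma)^*\in I_j$ for at least one position $j$ of $\sigma$. Let $v_j$ be the combination of the $e_i$ with $i\in I_j$ that has the following coefficients:
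\begin{itemize}
\item an unknown $\xi_{jk}$ at each block $i(j,k)$;
\item $1$ at each block $i(k,j)^*$, and at each $i(c,\sigma)^*\in I_j$ where $\sigma$ is the pair of $j$;
\item a parameter $\varepsilon$ at the remaining blocks of $I_j$.
\end{itemize}
If $i\in I_j$ and $i^*\in I_k$, then $j,k$ are linked. So $[v_j,v_k]=0=G_{jk}$ when they are not linked.

For linked $j\le k$, the equations $[v_j,v_k]=G_{jk}$ form a square system in the $\xi_{jk}$. It is linear, because the partner of a block carrying an unknown carries none. At $\varepsilon=0$ it reads $-(1+\delta_{jk})\xi_{jk}=G_{jk}$. So for small $\varepsilon>0$ it has a solution, and $\xi_{jk}>0$ whenever $p_j\perp p_k$. Thus:
\begin{description}
\item[(V1)] The $v_j$ have Gram matrix $G$. The coefficient of $v_j$ at $i\in I_j$ is positive unless $u_i\le p_j$.
\end{description}
For the pair $\sigma$ with positions $j,\bar j$, put $t_\sigma=v_j+v_{\bar j}$. The product $[e_{i(c,\sigma)},t_\tau]$ is $-1$ or $-2$ for $\tau=\sigma$ and lies between $-2\varepsilon$ and $0$ otherwise. So we may fix $\varepsilon$ small enough that also:
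\begin{description}
\item[(V2)] For each $c$, the matrix $([e_{i(c,\sigma)},t_\tau])$, indexed by the $\sigma,\tau$ with $\ell_\sigma,\ell_\tau\not\perp c$, is strictly diagonally dominant. Hence all its principal submatrices are invertible.
\end{description}

\noindent\textbf{Step 4: a Euclidean quotient.}
Recall that if $T\subseteq T^\circ$ is a subspace of dimension $k$ in a non-degenerate space of signature $(n_+,n_-)$, then $T^\circ/T$ is non-degenerate of signature $(n_+-k,n_--k)$.

Let $n_-$ be the negative index of $V_0$, and let $T_0$ be the span of the $t_\sigma$. By Step~1, all $v_j$ lie in $T_0^\circ$, and their images span a positive definite subspace of $T_0^\circ/T_0$. Extend this subspace to a maximal positive definite one, take the orthogonal complement of the latter, and lift it to $T_0^\circ$. This gives a negative definite $H\subseteq V_0$ that is orthogonal to all $v_j$, with $\dim T_0+\dim H=n_-$.

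For each $c\in Q\setminus\{0\}$ choose a Euclidean space $H_c$ with $\dim H_c\ge\dim H$, and a linear map $\iota_c\colon H\to H_c$ with $\langle\iota_cw,\iota_cw'\rangle=-[w,w']/(|Q|-1)$. Put
\[
V=V_0\oplus\bigoplus_cH_c,\qquad T=T_0\oplus\Bigl\{w+\sum_c\iota_cw\Bigm|w\in H\Bigr\},
\]
where the sum defining $V$ is orthogonal. Then $T\subseteq T^\circ$, all $v_j$ lie in $T^\circ$, and $\dim T=n_-$ is the negative index of $V$. So $T^\circ/T$ is Euclidean.

If all $H_c$ have dimension $\dim H$, then $\dim T^\circ/T\le|Q|\dim V_0=O(N^3)$. Every larger dimension is obtained by enlarging one $H_c$.

\medskip\noindent\textbf{Step 5: the cones.}
For $i=i(c)$ let $V_i=\R e_i\oplus H_c$, with the Lorentz cone $K_i=\{\mu e_i+w\mid w\in H_c,\ \|w\|\le\mu\}$. For the other blocks let $V_i=\R e_i$ and $K_i=\R_{\ge0}e_i$. In all cases $e_i$ is interior to $K_i$, and the polar of $K_i$ within $V_{i^*}$ is $K_{i^*}$. For $a\in Q$ define
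\[
g(a)=\bigoplus_ig_i(a),\qquad
g_i(a)=\begin{cases}V_i&\text{if }u_i\le a,\\ \{0\}&\text{if }w_i\perp a,\\ K_i&\text{otherwise.}\end{cases}
\]
The first two cases exclude each other, since $u_i\not\perp w_i$. The map $g$ is monotone, and $g(0)=\{0\}$. Comparing partner blocks gives $g(a)^\circ=g(a^\bot)$. By (V1), for each $i\in I_j$ the $i$-component of $v_j$ is interior to $g_i(p_j)$ in $V_i$. In particular $v_j\in g(p_j)$.

Let $h(a)$ be the image of $g(a)\cap T^\circ$ in $T^\circ/T$. Then $h$ is monotone and $h(0)=\{0\}$. To verify \eqref{eq:goal} we need to move vectors into $T^\circ$. Observe first that
\begin{equation}\label{eq:obs}
\ell_\sigma\perp a\quad\text{implies}\quad[v,t_\sigma]=0\ \text{ for all }v\in\spn g(a).
\end{equation}
Indeed, if $V_i$ is not orthogonal to $t_\sigma$, then $w_i=u_{i^*}\le\ell_\sigma$, and so $g_i(a)=\{0\}$.

\begin{lemma}\label{lem:corr}
Let $a,b\in Q\setminus\{0\}$ with $c=a\vee b\in Q$, and put
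\[
D=\lin g(c)\cap\spn g(a)\cap\spn g(b).
\]
If $v\in V$ is orthogonal to every $t_\sigma$ with $\ell_\sigma\perp a$ or $\ell_\sigma\perp b$, then $v\in T^\circ+D$.
\end{lemma}
\begin{proof}
By \eqref{eq:obs}, subtracting elements of $D$ preserves the hypothesis. For each remaining $\sigma$, the block $i(c,\sigma)$ exists and $e_{i(c,\sigma)}\in D$. By (V2) we can subtract a combination of these vectors to make $v$ orthogonal to $T_0$. Next, $H_c$ lies in $D$ and is orthogonal to $T_0$, and $\iota_c$ is injective. So subtracting a suitable element of $H_c$ makes $v$ orthogonal to the second summand of $T$ as well.\qed
\end{proof}

\noindent\textbf{Step 6: verification of \eqref{eq:goal}.}
\emph{Negation.} For $a\ne0$, \eqref{eq:obs} and Lemma~\ref{lem:corr} with $b=a$ give $g(a)\subseteq T^\circ+\lin g(a)$. So $T^\circ$ meets the relative interior of $g(a)$. This is also true for $a=0$. By (F3),
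\[
(g(a)\cap T^\circ)^\circ=g(a^\bot)+T .
\]
Intersecting with $T^\circ$ and passing to the quotient gives $h(a)^\circ=h(a^\bot)$. In particular, all cones $h(a)$ are closed.

\emph{Joins.} Let $\sigma$ have positions $j,\bar j$, and write $a=p_j$, $b=p_{\bar j}$ and $c=\ell_\sigma$. By monotonicity $h(a)+h(b)\subseteq h(c)$. Conversely, let $x\in g(c)\cap T^\circ$. Each block in which $x$ is non-zero has $w_i\not\perp c$, hence $w_i\not\perp a$ or $w_i\not\perp b$. Distributing the blocks accordingly, write $x=y+z$ with
\[
y\in g(c)\cap\spn g(a),\qquad z\in g(c)\cap\spn g(b).
\]
By \eqref{eq:obs}, the vector $y=x-z$ satisfies the hypothesis of Lemma~\ref{lem:corr}. After moving an element of $D$ from $y$ to $z$, we may thus also assume $y,z\in T^\circ$.

For $i\notin I_j$, the $i$-component of $y$ lies in $g_i(a)$. Indeed, it is zero if $w_i\perp a$, and otherwise $u_i\not\le c$, so that $g_i(a)=g_i(c)=K_i$. For $i\in I_j$, the $i$-component of $v_j$ is interior to $g_i(a)$. Hence $y+\mu v_j\in g(a)\cap T^\circ$ for large $\mu$, and likewise $z+\mu v_{\bar j}\in g(b)\cap T^\circ$. The sum of these two vectors is $x+\mu t_\sigma\in x+T$. So $h(c)\subseteq h(a)+h(b)$.

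\emph{The conclusion.} The images of $v_{j_0}$ and $v_{k_0}$ lie in $h(a_0)$ and $h(b_0^\bot)=h(b_0)^\circ$, respectively. Their product is $G_{j_0k_0}=1>0$. Hence $h(a_0)\not\subseteq h(b_0)$, and the first claim of the theorem is proved.

\medskip\noindent\textbf{Negation-free rules.}
In Step~4 take instead $H_c=\{0\}$ for all $c$, and $T=T_0$. Steps~5 and~6 remain valid, the last step in the proof of Lemma~\ref{lem:corr} being unnecessary. Now $T^\circ/T$ has dimension $O(N^2)$ and all cones $h(a)$ are polyhedral. The form on $T^\circ/T$ may be indefinite, but it is non-degenerate. So \eqref{eq:goal} still shows that each disjunction in the rule is sent to a sum of cones and each conjunction to an intersection. Neither operation depends on the form. Any linear identification of $T^\circ/T$ with a space $\R^n$ therefore gives a cone countermodel.\qed

\end{document}
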